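# The Price of Multiple Objectives in Reinforcement Learning with Bounded Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective reinforcement learning (MORL) asks for one dataset from which every linear trade-off among $m$ objectives can be optimized. The first finite-sample bound for this task was linear in $m$, and a matching lower bound was left open. Recent work reduced the dependence to $\log m$ at the worst-case scale, where each objective may pay at every step. We study the general case in which each objective has return at most $R$. With $S$ states, $A$ actions, effective horizon $H$ and a generative model, we show that the minimax sample complexity at small accuracy $\epsilon$ is

$$\frac{SAHR^2}{\epsilon^2}\cdot\kappa^{1-o(1)},\qquad \kappa=\min\{m,\ H/R,\ \sqrt S\},$$

up to logarithmic factors. The first factor is the cost of one objective. Thus for sparse objectives, learning all trade-offs can be nearly $m$ times harder than learning all $m$ objectives. The lower bound embeds the decoder of a locally decodable code in a Markov decision process. The upper bound is attained by model-based envelope value iteration, and rests on a compression theorem for optimal value functions.

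## 1 Introduction

Many objectives in sequential decision making count events that seldom happen. A loan defaults once. A delivery robot reaches each customer once. The return of such an objective stays bounded however long the process runs, and an estimate of it is useful only if the error is small compared with that bound. In single-objective reinforcement learning (RL), this observation led to the horizon-free theory [6, 12, 18]: when returns lie in $[0,1]$, about $SA/\epsilon^2$ episodes suffice for small $\epsilon$, with no polynomial dependence on their length.

With several objectives, the weights are often chosen after the data have been collected, so one dataset must serve all of them. Zhou, Chen and Gu [19] proved that $\tilde O(mSAH^3/\epsilon^2)$ samples suffice for this. They suggested that MORL is about as hard as $m$ separate RL problems, and left the lower bound open. Wang [13] then replaced $m$ by $\log m$, which suggests that additional objectives are nearly free.

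Both bounds are calibrated to returns of size $H$. When returns are bounded by one, they exceed the single-objective rate by a factor of at least $H^2$, and so they do not tell us which suggestion is right. This leads to the following question:

<p align="center"><i>At the scale of the returns themselves, how much more does it cost to learn all preferences than to learn one?</i></p>

**Our contributions.** The price is $\kappa=\min\{m,H/R,\sqrt S\}$, up to a subpolynomial factor and logarithms.

- Model-based envelope value iteration (EVI) learns values and policies for all preferences and all initial states from $\tilde O(\kappa SAHR^2/\epsilon^2)$ samples, for every $\epsilon\in(0,R]$ (Theorem 1).
- Every algorithm needs $\kappa^{1-o(1)}SAHR^2/\epsilon^2$ samples. This holds even if it samples adaptively and only has to return values, or only policies, at one initial state (Theorem 2). Hence the linear law proposed in [19] holds, up to $m^{o(1)}$, whenever $m\le\min\{H/R,\sqrt S\}$.
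- The horizon-free rate does not extend to MORL. With returns in $[0,1]$, the number of episodes needed is at least $\min\{m,H,\sqrt S\}^{1-o(1)}SA/\epsilon^2$ (Corollary 3).

**Notation.** We write $\|\cdot\|$ for the supremum norm. Inequalities and absolute values of vectors are taken entrywise. The letters $c$ and $C$ denote absolute constants, and $\tilde O$ hides logarithmic factors, including $\log m$.

## 2 Related Work

**MORL with linear preferences.** See [10] for a survey. The envelope operator is due to Yang et al. [15], and its model-based version to Zhou et al. [19]. The closest work is that of Wang [13], who proves the rate $\tilde\Theta(SAH^3\min\{S,\log(em)\}/\epsilon^2)$ for policies. This is the case $R=H$ of our model, where $\kappa=1$.

For online learning, Wu et al. [14] give upper bounds with a factor $\min\{m,S\}$. They also state a lower bound with that factor, but Wang observes that its key lemma fails for $\ell_1$-normalized preferences. Chen and Zhang [5] show that a finite list of $m$ rewards costs a factor $\log m$. To our knowledge, no polynomial separation between a list of rewards and its convex hull was known.

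**Horizon-free RL.** Jiang and Agarwal [6] asked whether long horizons are costly when the total reward is at most one. For one reward, the dependence on the horizon is at most polylogarithmic [12, 18]. The same holds for the class of all such rewards, where $\tilde O(S^2A/\epsilon^2)$ episodes suffice [17]. MORL lies between these two problems.

**Techniques.** Our upper bound uses Maurey's sampling argument [9], the absorbing-state argument of Agarwal et al. [1], and Wang's idea of chaining value increments with a one-sided variance bound [13]. Random hitting sets for long paths go back to Ullman and Yannakakis [11]. The new part is the compression of value functions (Lemma A.5) and its use in the chain.

Our lower bound uses rare transitions with unknown exit distributions, as in [3, 7, 13], and the classical local decoding of Reed–Muller codes [8, 16]. Briët et al. [4] related locally decodable codes to the failure of uniform convergence for smooth functions. The new part is to realize the decoder as an optimal value function while paying each objective only once.

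## 3 Preliminaries

**Discounted multi-objective MDPs.** There are $S$ states, $A$ actions, an unknown transition kernel $P$, and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. The reward vector $\mathbf r=(r_1,\dots,r_m)$ is known, and each $r_j$ maps state–action pairs to $[0,1]$. The preference set is $\Omega=\{w\in\mathbb R^m:\|w\|_1\le1\}$. We write

$$r_w=\sum_j w_jr_j,\qquad \bar r=\max_j r_j .$$

For a scalar reward $f$, the symbols $V_f^\pi$, $V_f^*$ and $Q_f^*$ denote the usual discounted values. We abbreviate $V^*_{r_w}$ to $V_w^*$, and similarly for the others.

**Bounded returns.** The learner is given $R\in[1,H]$ such that

$$\|V^*_{r_j}\|\le R\qquad\text{for every } j. \tag{1}$$

Taking $R=H$ imposes no restriction. We also let $\bar R\ge R$ be a given upper bound on $\|V_{\bar r}^*\|$. The choice $\bar R=\min\{mR,H\}$ is always valid.

**Problem statement.** A call to the generative model at $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$. A multi-objective $Q$-function (MOQ) assigns a vector $\mathbf Q(s,a;w)\in\mathbb R^m$ to each pair and preference. The optimal MOQ satisfies $w^\top\mathbf Q^*(s,a;w)=Q_w^*(s,a)$. As in [15, 19], the error of an MOQ is

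$$d(\mathbf Q,\mathbf Q^*)=\sup_{s,a,\,w\in\Omega}\big|w^\top\mathbf Q(s,a;w)-Q_w^*(s,a)\big|.$$

We want an MOQ with error at most $\epsilon$, and an $\epsilon$-optimal policy for every $w$.

**The envelope operator [15].** The filter $[\mathcal H\mathbf Q](s;w)$ selects a vector $\mathbf Q(s,a;w')$ that maximizes $w^\top\mathbf Q(s,a;w')$ over all actions $a$ and all $w'\in\Omega$. Given an estimated kernel $\hat P$, the empirical envelope operator is

$$[\hat{\mathcal T}\mathbf Q](s,a;w)=\mathbf r(s,a)+\gamma\sum_{s'}\hat P(s'\mid s,a)\,[\mathcal H\mathbf Q](s';w).$$

## 4 Model-based EVI with bounded returns

We use the algorithm of [19], started at zero, and add a step that extracts policies. Set

$$\iota=\log\frac{8SAHR}{\epsilon\delta},\qquad \lambda=\log(3m),\qquad B=\bar R/R,$$

and let $\eta$ be the largest power of two not exceeding $\epsilon/(10^4R)$.

**Data collection phase.** Every pair is sampled $N$ times, and $\hat P$ is the empirical kernel.

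**Evaluation phase.** The operator $\hat{\mathcal T}$ is applied $T$ times. To obtain a policy, we first round the preference. Let $\mathcal W_k\subseteq\Omega$ be the set of averages of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_m\}$. A *rounding* of $w$ is any $w^\circ\in\mathcal W_k$, with $k=\lceil8\iota B/\eta^2\rceil$, such that

$$|r_{w^\circ}-r_w|\le\frac\eta2\big(r_{|w|}+\bar r/B\big). \tag{2}$$

Lemma A.3 finds one by sampling coordinates of $w$. This uses no transition data.

> **Algorithm 1** (model-based EVI with rounded policies)
>
> 1. Draw $N$ next states from each pair and form $\hat P$.
> 2. Set $\mathbf Q_0=0$. For $t=1,\dots,T$, set $\mathbf Q_t=\hat{\mathcal T}\mathbf Q_{t-1}$.
> 3. Return $\mathbf Q_T$. For a preference $w$, return $\hat\pi_w(s)\in\arg\max_a\,(w^\circ)^\top\mathbf Q_T(s,a;w^\circ)$.

> **Theorem 1.** There are absolute constants $c_1,c_2$ such that the following holds. Let $\epsilon\in(0,R]$ and $\delta\in(0,1)$, and suppose that
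> $$N\ge c_1\min\Big\{\frac{\bar R}{R},\sqrt S\Big\}\frac{HR^2}{\epsilon^2}\,\iota^4\lambda,\qquad T\ge H\log\frac{c_2HR}{\epsilon}.$$
> Then with probability at least $1-\delta$, we have $d(\mathbf Q_T,\mathbf Q^*)\le\epsilon$, and $\|V_w^*-V_w^{\hat\pi_w}\|\le\epsilon$ for all $w\in\Omega$.

**Remark 1.** With $\bar R=\min\{mR,H\}$, the total number of samples is $\tilde O(\kappa SAHR^2/\epsilon^2)$, where

$$\kappa=\min\{m,\ H/R,\ \sqrt S\}.$$

For $R=H$ this recovers the $\log m$ upper bound of [13], up to other logarithmic factors.

**Remark 2.** If all objectives are paid on one terminal step, we may take $\bar R=R=1$, and the price is logarithmic. A polynomial price requires objectives that are paid at different times.

**Remark 3.** The cap $\sqrt S$ comes from compression. Up to logarithms, $V_w^*$ is determined to constant relative accuracy by its values at $\sqrt S$ landmark states and by a preference with $\sqrt S$ nonzero entries. The sparse preference is accurate only over short stretches of a trajectory, and the landmarks keep those stretches short.

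We now turn to the lower bound, for which we ask much less of the learner. Let $\Delta_m\subset\Omega$ be the probability simplex, and fix an initial state $s_0$.

**Definition.** An algorithm is *$\epsilon$-correct for values* if, on every instance satisfying (1), with probability at least $1/2$ it returns a function $\hat V$ with $|\hat V(w)-V_w^*(s_0)|\le\epsilon$ for all $w\in\Delta_m$. It is *$\epsilon$-correct for policies* if it instead returns policies with $V_w^{\pi_w}(s_0)\ge V_w^*(s_0)-\epsilon$ for all $w\in\Delta_m$. Calls may be adaptive, and policies may be randomized and history dependent.

> **Theorem 2.** There are absolute constants $c_3,\kappa_0$ such that the following holds with
> $$\phi(\kappa)=\exp\big(c_3\sqrt{\log\kappa\,\log\log\kappa}\big)=\kappa^{o(1)}.$$
> Suppose that $A\ge2$, $\kappa\ge\max\{\kappa_0,\log^2(SA)\}$ and $\epsilon\le R/\phi(\kappa)$. Then every algorithm that is $\epsilon$-correct for values, or for policies, makes in the worst case at least
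> $$\frac{\kappa}{\phi(\kappa)}\cdot\frac{SAHR^2}{\epsilon^2}$$
> calls to the generative model.

**Corollary 3.** Consider online learning in time-homogeneous episodic MDPs of horizon $H$, in which each objective has total reward at most one on every trajectory. Under the conditions of Theorem 2 with $R=1$, every $\epsilon$-correct algorithm needs at least $\frac{\kappa}{\phi(\kappa)}SA/\epsilon^2$ episodes.

**Remark 4.** Apply Theorem 1 to each objective alone, with confidence $\delta/m$. It shows that a single dataset of size $\tilde O(SAHR^2/\epsilon^2)$ solves all $m$ individual problems. The factor $\kappa$ is therefore caused entirely by the mixtures. When $\kappa$ is too small for Theorem 2 to apply, Theorem 1 is already within logarithmic factors of this single-objective rate.

**Remark 5.** An estimate of the Pareto front to within $\epsilon$ in $\ell_\infty$ Hausdorff distance gives an $\epsilon$-accurate $\hat V$. So Theorem 2 also applies to learning the front.

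**Remark 6.** In the hard instance, a preference is a codeword of length $n\approx\kappa$. Each message bit can be read from many small, disjoint groups of coordinates. A corridor of states visits all these groups in turn. Each objective is paid at only one position, yet the value of the corridor reveals the bit at nearly full scale. The construction uses $2n$ objectives, about $nR$ time steps, and about $n$ corridors of $n$ states each. These three resources give the three terms in $\kappa$.

## 5 Conclusion

When each objective has return at most $R$, the cost of learning all linear preferences exceeds the single-objective cost by a factor $\min\{m,H/R,\sqrt S\}^{1-o(1)}$, up to logarithms. Model-based EVI attains this rate. The linear and logarithmic laws proposed earlier describe its two extremes.

Three questions remain. Our bounds differ by $\phi(\kappa)$, a loss that comes from the rate and locality of the code. We do not determine the rate for $\epsilon>R/\phi(\kappa)$. For online learning we prove only the lower bound.

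## A Proof of Theorem 1

We indicate the kernel when needed, as in $V_w^*(K)$. For a function $f$ on states, $Kf$ and $\sigma_K(f)$ are its mean and standard deviation under $K(\cdot\mid s,a)$. For a deterministic stationary policy $\pi$, let $G_K^\pi=(I-\gamma K^\pi)^{-1}$. When this matrix acts on a function of $(s,a)$, we take $a=\pi(s)$. Its entries are nonnegative and its rows sum to $H$.

We use two standard inequalities. Take $N$ i.i.d. variables in an interval of length $b$, with standard deviation $\sigma$ and empirical standard deviation $\hat\sigma$.

- By Bernstein's inequality, each one-sided deviation of their mean exceeds $\sigma\sqrt{2x/N}+2bx/(3N)$ with probability at most $e^{-x}$.
- By [2, Theorem 1], the absolute deviation exceeds $\hat\sigma\sqrt{2x/N}+3bx/N$ with probability at most $3e^{-x}$.

The first lemma reduces EVI to scalar value iteration.

**Lemma A.1.** Let $Q_{t,w}$ be the $t$-th iterate of scalar value iteration for $(r_w,\hat P)$, started at zero. Then $w^\top\mathbf Q_t(s,a;w')\le Q_{t,w}(s,a)$ for all $w,w'\in\Omega$, with equality when $w'=w$.

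*Proof.* This holds for $t=0$. Suppose it holds for $t$. Every filtered vector has the form $\mathbf Q_t(s,a;w'')$. Hence $w^\top[\mathcal H\mathbf Q_t](s;w')\le\max_aQ_{t,w}(s,a)$, with equality when $w'=w$. Substituting into $\hat{\mathcal T}$ gives the claim for $t+1$. ∎

The next lemma transfers return bounds to the empirical model.

**Lemma A.2.** Let $f\ge0$ be a fixed reward with $\|V_f^*(P)\|\le v$. If $N\ge6Hx$, then $\|V_f^*(\hat P)\|\le3v$ with probability at least $1-SAe^{-x}$.

*Proof.* Scale so that $v=1$. Let $V=V_f^*(P)$, $\sigma=\sigma_P(V)$ and $\psi(t)=3t-t^2$. On $[0,1]$, the function $\psi$ is concave, takes values in $[0,2]$, and has slope in $[1,3]$. Also $P\psi(V)=\psi(PV)-\sigma^2$. By Bernstein's inequality, with the stated probability every pair satisfies

$$\hat P\psi(V)\le\psi(PV)-\sigma^2+3\sigma\sqrt{2x/N}+\frac{4x}{3N}\le\psi(PV)+\frac{6x}N.$$

Since $0\le\gamma PV\le V-f$, we have $\gamma\psi(PV)\le\psi(\gamma PV)\le\psi(V)-f$. Thus $f+\gamma\hat P\psi(V)\le\psi(V)+6x/N$. It follows that $V_f^*(\hat P)\le2+6Hx/N\le3$. ∎

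From now on, **all rewards are divided by $3R$**. Call a kernel $K$ *normalized* if $\|V^*_{r_j}(K)\|\le1$ for all $j$ and $\|V^*_{\bar r}(K)\|\le B$. The kernel $P$ is normalized. Applying Lemma A.2 to $r_1,\dots,r_m,\bar r$ with $x=\iota+\lambda$ shows that $\hat P$ is normalized with probability at least $1-\delta/2$.

For a normalized kernel, every $w\in\Omega$ and every $\pi$ satisfy

$$G_K^\pi r_{|w|}\le1,\qquad G_K^\pi\bar r\le B,\qquad \|V_w^*(K)\|\le1,\qquad\|Q_w^*(K)\|\le1. \tag{3}$$

Put $\alpha_\ell=2^{-\ell}$, $L=\lceil\log_2(H/\eta)\rceil$ and $\nu=4^{-L}$. Note that $L=O(\iota)$.

### A.1 Short descriptions of value functions

**Lemma A.3.** Let $w\in\Omega$, $\alpha\in(0,1]$, $\beta>0$ and $k=\lceil2\iota/(\alpha\beta)\rceil$. Then some $w'\in\mathcal W_k$ satisfies $|r_{w'}-r_w|\le\alpha r_{|w|}+\beta\bar r$. Moreover, $\log|\mathcal W_k|\le k\lambda$.

*Proof.* Average $k$ independent vectors, each equal to $\operatorname{sign}(w_j)e_j$ with probability $|w_j|$ and to zero otherwise. At a fixed pair, the reward of one draw is bounded by $\bar r$ in absolute value and has second moment at most $\bar r\,r_{|w|}$. With probability at least $1-2SAe^{-\iota}\ge3/4$, all pairs therefore satisfy

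$$|r_{w'}-r_w|\le\sqrt{\frac{2\iota\,\bar r\,r_{|w|}}k}+\frac{4\iota\bar r}{3k}\le\alpha r_{|w|}+\frac{2\iota}{\alpha k}\bar r.$$

Finally, $|\mathcal W_k|\le(2m+1)^k$. ∎

For a set $Z$ of states, let $\tau_Z$ be the first time $t\ge0$ with $s_t\in Z$.

**Lemma A.4 (landmarks).** Let $K$ be normalized, let $\pi$ be deterministic and stationary, and let $z\ge1$ be an integer. There is a set $Z$ of at most $z\lceil\log_2(2S)\rceil$ states such that, from every initial state,

$$\mathbb E\sum_{t<\tau_Z}\gamma^t\,\bar r(s_t,\pi(s_t))\le 2S/z.$$

*Proof.* Fix a state $y$, and choose $j$ with $\bar r(y,\pi(y))=r_j(y,\pi(y))$. From the first visit to $y$ onward, all visits to $y$ together contribute at most $V_{r_j}^\pi(y)\le1$ in expectation. Hence the left side is at most the expected number of distinct states visited before $\tau_Z$.

Let $Z$ consist of $z$ independent uniform states. For a fixed trajectory, the first $i$ distinct states all avoid $Z$ with probability $(1-i/S)^z$. These probabilities sum over $i\ge1$ to at most $S/(z+1)$. By Markov's inequality, each initial state satisfies the claim with probability at least $1/2$.

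Enlarging $Z$ preserves the claim. So the union of $\lceil\log_2(2S)\rceil$ independent copies works for all initial states with probability at least $1/2$. ∎

For a reward $f$ and a stopping payoff $h$ with values in $\mathbb R\cup\{-\infty\}$, let $\Phi_K(f,h)$ be the unique solution of

$$U(s)=\max\Big\{h(s),\ \max_a\big[f(s,a)+\gamma KU(s,a)\big]\Big\}. \tag{4}$$

This is the value of the MDP in which the agent may stop and receive $h$. It is the least function $W$ with $W\ge h$ and $W\ge f+\gamma KW$ for all actions.

**Lemma A.5 (compression).** For $1\le\ell\le L$ there is a set $\mathcal D_\ell$ of pairs $(f,h)$, not depending on the kernel, with

$$\log|\mathcal D_\ell|\le C\iota^2\lambda\sqrt S/\alpha_\ell,$$

that has the following property. For every normalized $K$ and every $w\in\Omega$, some $(f,h)\in\mathcal D_\ell$ satisfies

$$V_w^*(K)-\alpha_\ell\le\Phi_K(f,h)\le V_w^*(K).$$

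*Proof.* Set $\alpha=\alpha_\ell/16$, $\beta=1/\sqrt S$, $z=\lceil\sqrt S/\alpha\rceil$ and $k=\lceil2\iota/(\alpha\beta)\rceil$. Let $\mathcal D_\ell$ contain all pairs of the following form:

- $f=2r_{v'}-2\beta\bar r$ for some $v'\in\mathcal W_k$;
- $h$ takes values in $\alpha\mathbb Z\cap[-1,1]$ on at most $z\lceil\log_2(2S)\rceil$ states, and equals $-\infty$ elsewhere.

Then $\log|\mathcal D_\ell|\le k\lambda+z\lceil\log_2(2S)\rceil\log(1+S(2/\alpha+1))$, which gives the size bound.

Given $w$, let $v=(w-2\alpha|w|)/2$, so that $|v|\le|w|$. Choose $v'$ by applying Lemma A.3 to $v$. The resulting $f$ satisfies

$$r_w-4\alpha r_{|w|}-4\beta\bar r\le f\le r_w.$$

Let $\pi$ be optimal for $(r_w,K)$, and take $Z$ from Lemma A.4. On $Z$, let $h$ be $V_w^*(K)$ rounded down to a multiple of $\alpha$.

Since $f\le r_w$ and $h\le V_w^*(K)$, minimality gives $\Phi_K(f,h)\le V_w^*(K)$. For the other direction, follow $\pi$ and stop at $\tau_Z$. With reward $r_w$ and payoff $V_w^*(K)$, this earns exactly $V_w^*(K)$. Replacing them by $f$ and $h$ loses at most

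$$4\alpha+4\beta\cdot\frac{2S}z+\alpha\le13\alpha\le\alpha_\ell. \qquad ∎$$

### A.2 Concentration and chaining

A *description* is a fixed rule $K\mapsto U(K)$ of one of two types:

- Type I: $U(K)=V_{w'}^*(K)=\Phi_K(r_{w'},-\infty)$.
- Type II: $U(K)=\Phi_K\big(0,(Y_1+Y_2)/2\big)$, where $Y_i=\Phi_K(f_i,h_i)$.

Each description solves at most three equations of the form (4). We call it *bounded at $K$* if all these solutions have norm at most two.

**Lemma A.6.** Let $\mathcal C_0,\dots,\mathcal C_J$ be fixed finite sets of descriptions, with $J\le L$. Put

$$x_\ell=\log\big(|\mathcal C_\ell||\mathcal C_{\ell-1}|\big)+6\log(4/\nu+1)+\log(20SAL/\delta).$$

With probability at least $1-\delta/2$, the following holds for all $1\le\ell\le J$ and all $K,K'\in\{P,\hat P\}$. Suppose that $U\in\mathcal C_\ell$ and $U'\in\mathcal C_{\ell-1}$ are bounded at $K$, and that $D=U(K)-U'(K)$ has norm at most $3\alpha_\ell$. Then at every pair,

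$$|(\hat P-P)D|\le\sqrt{\frac{2x_\ell}N}\,\sigma_{K'}(D)+\frac{32x_\ell\alpha_\ell}N+5\nu. \tag{5}$$

*Proof.* Fix a state $s$. At most six equations define $D$. In the $i$-th one, replace the line for state $s$ by the constraint that the solution equals $u_i$ at $s$. Call the resulting difference $D_{s,u}$. It has three properties.

1. It does not depend on the samples drawn at $s$.
2. It equals $D$ when $u$ lists the values of the original solutions at $s$, by uniqueness of fixed points.
3. It is 2-Lipschitz in $u$ in the supremum norm. Indeed, changing the pinned value and the payoff of one equation by at most $t$ changes its solution by at most $t$.

Condition on the samples at the other states, and apply both concentration inequalities to $D_{s,u}$ with $x=x_\ell$. Take a union bound over $\ell$, $K$, the two descriptions, $(s,a)$, and a grid of spacing $\nu$ for $u\in[-2,2]^6$. The total failure probability is at most $\delta/2$.

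For bounded descriptions, some grid point gives a function $D'$ with $\|D-D'\|\le2\nu$. Therefore

$$|(\hat P-P)D|\le4\nu+\sqrt{\frac{2x_\ell}N}\big(\sigma_{K'}(D)+2\nu\big)+\frac{6x_\ell(3\alpha_\ell+2\nu)}N.$$

Now use $2\sqrt{2x_\ell/N}\le1+2x_\ell/N$ and $\nu\le\alpha_\ell$. ∎

The next two lemmas adapt the argument of [13] so that it covers both types of description.

**Lemma A.7.** Suppose that $\|E\|\le\alpha$ and $E-\gamma K^\pi E\le b$, where $b\ge0$. Then

$$\gamma\,G_K^\pi\sigma_K^2(E)\le4\alpha\big(\alpha+\|G_K^\pi b\|\big).$$

*Proof.* The function $W=E+\alpha$ lies in $[0,2\alpha]$ and satisfies $W-\gamma K^\pi W\le b+\alpha/H$. Along $\pi$,

$$\gamma\sigma_K^2(E)\le\gamma K^\pi W^2-(\gamma K^\pi W)^2=-(I-\gamma K^\pi)W^2+(W-\gamma K^\pi W)(W+\gamma K^\pi W).$$

The last product is at most $4\alpha(b+\alpha/H)$. Apply $G_K^\pi$ and drop the term $-W^2$. ∎

**Lemma A.8.** Let $(K_1,K_2)$ be $(P,\hat P)$ or $(\hat P,P)$. Fix a deterministic stationary policy $\pi$, and write $G=G_{K_2}^\pi$ and $\Delta=\gamma(K_1-K_2)$. Consider functions $F$ and $U_0=0,U_1,\dots,U_J$, with $J\le L$, and put $E_\ell=F-U_\ell$. Let the numbers $\rho_\ell\ge\max\{\alpha_\ell,\eta\}$ satisfy $\rho_{\ell-1}\le2\rho_\ell$. Assume that:

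- (a) $\|E_\ell\|\le\alpha_\ell$ for all $\ell$, and $\|E_J\|\le\eta/H$;
- (b) $E_\ell-\gamma K_1^\pi E_\ell\le b_\ell$ for some $b_\ell\ge0$ with $\|Gb_\ell\|\le2\rho_\ell+\big\|G|\Delta F|\big\|$;
- (c) each $D_\ell=U_\ell-U_{\ell-1}$ satisfies (5) with $K'=K_2$, and $x_\ell\le\Gamma/(\alpha_\ell\rho_\ell)$.

If $N\ge HL^2\Gamma/\eta^2$, then $\big\|G|\Delta F|\big\|\le335\eta$, and $|\Delta F|\le44\eta$ at every pair.

*Proof.* Let $\xi=\sum_{\ell=1}^J|\Delta D_\ell|+|\Delta E_J|$ and $X=\|G\xi\|$. Since $E_\ell=\sum_{i>\ell}D_i+E_J$, we have $|\Delta E_\ell|\le\xi$ for every $\ell$. In particular, $|\Delta F|\le\xi$.

By (b), $E_\ell-\gamma K_2^\pi E_\ell\le b_\ell+\xi$. Lemma A.7 then gives

$$\gamma\,G\sigma_{K_2}^2(E_\ell)\le4\alpha_\ell(\alpha_\ell+2\rho_\ell+2X)\le12\alpha_\ell\rho_\ell(1+X/\eta).$$

As $D_\ell=E_{\ell-1}-E_\ell$, it follows that $\gamma\,G\sigma_{K_2}^2(D_\ell)\le120\alpha_\ell\rho_\ell(1+X/\eta)$.

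Apply $\gamma G$ to (5), and use the Cauchy–Schwarz inequality in the form $G\sigma\le\sqrt{H\,G\sigma^2}$. Since $H\nu\le\eta/L$, we obtain

$$G|\Delta D_\ell|\le\sqrt{\frac{240H\Gamma(1+X/\eta)}N}+\frac{32H\Gamma}{\rho_\ell N}+5H\nu\le\frac\eta L\Big(16\sqrt{1+X/\eta}+37\Big).$$

Also $G|\Delta E_J|\le2\eta$. Summing shows that $y=X/\eta$ satisfies $y\le16\sqrt{1+y}+39$. Hence $y\le335$.

For the last claim, use $\sigma_{K_2}(D_\ell)\le3\alpha_\ell$ in (5). At every pair this gives

$$|\Delta D_\ell|\le5\sqrt{\Gamma/N}+\frac{32\Gamma}{\eta N}+5\nu\le\frac{42\eta}L.$$

Summing over $\ell$ and adding $|\Delta E_J|\le2\eta$ finishes the proof. ∎

Now we prove Theorem 1.

*Proof of Theorem 1.* We work on the event that $\hat P$ is normalized and that the conclusion of Lemma A.6 holds for the sets $\mathcal C_\ell$ chosen below. This event has probability at least $1-\delta$. The set $\mathcal C_0$ contains only the zero function. Take $\Gamma=C\iota^2\lambda\min\{B,\sqrt S\}$. For large enough $c_1$, we have $N\ge HL^2\Gamma/\eta^2$.

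Fix either order $(K_1,K_2)$ of the two kernels. Let $w$ be a rounded preference, and let $V=V_w^*(K_1)$. Let $\pi$ be any deterministic stationary policy whose gap satisfies

$$g:=V-r_w-\gamma K_1^\pi V\in[0,\eta/H].$$

We claim that

$$\big\|G|\Delta V|\big\|\le1005\eta,\qquad\|\Delta V\|\le132\eta. \tag{6}$$

*Case 1: $B\le\sqrt S$.* Let $J=\log_2(1/\eta)$ and $\rho_\ell=\alpha_\ell$. Let $\mathcal C_\ell$ consist of the Type I descriptions with $w'\in\mathcal W_{k_\ell}$, where $k_\ell=\lceil8\iota B/\alpha_\ell^2\rceil$. Then $x_\ell\le\Gamma/\alpha_\ell^2$.

Put $w_0=0$ and $w_J=w$. For the other levels, use Lemma A.3 to choose $w_\ell\in\mathcal W_{k_\ell}$ with

$$|r_{w_\ell}-r_w|\le\frac{\alpha_\ell}2\big(r_{|w|}+\bar r/B\big).$$

By (3), $|r_{w_\ell}-r_w|$ has value at most $\alpha_\ell$ under every policy and both kernels. This also holds for $\ell=0$ and $\ell=J$.

Take $F=V$ and $U_\ell=V^*_{w_\ell}(K_1)$. Then (a) holds, with $E_J=0$, and (c) follows from Lemma A.6. Since $U_\ell\ge r_{w_\ell}+\gamma K_1^\pi U_\ell$, condition (b) holds with $b_\ell=g+|r_w-r_{w_\ell}|$. Lemma A.8 gives (6).

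*Case 2: $B>\sqrt S$.* Let $J=L$ and $\rho_\ell=1$. Let $\mathcal C_\ell$ consist of the Type II descriptions built from two members of $\mathcal D_\ell$. Then $x_\ell\le\Gamma/\alpha_\ell$.

For $v\in\Omega$, define

$$F_v=\tfrac12\big(V_v^*(K_1)+V_{|v|}^*(K_1)\big).$$

Then $\|F_v\|\le1$. Since $r_v+r_{|v|}\ge0$, we also have $F_v\ge\gamma K_1F_v$ for all actions.

Use Lemma A.5 to choose approximations $Y_1,Y_2$ from below to the two terms, each within $\alpha_\ell$. Let $U_\ell=\Phi_{K_1}(0,(Y_1+Y_2)/2)$. By minimality,

$$F_v-\alpha_\ell\le U_\ell\le F_v,\qquad U_\ell\ge\gamma K_1U_\ell.$$

This description is bounded at $K_1$. So (a) and (c) hold for $F=F_v$. Condition (b) holds with $b_\ell=F-\gamma K_1^\pi F\ge0$, because $Gb_\ell=F-G\Delta F$.

Finally, $V=2F_w-F_{|w|}$. Applying Lemma A.8 to both terms gives (6).

*Comparing the two models.* The Bellman equation gives $V_w^\pi(K_2)-V=-G(g+\Delta V)$. By (6),

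$$\|V_w^\pi(K_2)-V_w^*(K_1)\|\le1006\eta. \tag{7}$$

First apply (7) with $K_1=P$ and an optimal policy. This gives $V_w^*(\hat P)\ge V_w^*(P)-1006\eta$.

Next, for $c_2=4\cdot10^4$, Lemma A.1 and (3) give

$$\|Q_{T,v}-Q_v^*(\hat P)\|\le\gamma^T\le\eta/(2H)\qquad\text{for every }v\in\Omega.$$

So any policy $\hat\pi$ that is greedy for $Q_{T,w}$ has gap at most $\eta/H$ under $\hat P$. Applying (7) with $K_1=\hat P$ gives $V_w^{\hat\pi}(P)\ge V_w^*(\hat P)-1006\eta$.

Together, these two inequalities imply

$$\|V_w^*(P)-V_w^{\hat\pi}(P)\|\le2012\eta,\qquad\|V_w^*(\hat P)-V_w^*(P)\|\le1006\eta.$$

The second part of (6) then yields $\|Q_w^*(\hat P)-Q_w^*(P)\|\le1138\eta$.

It remains to undo the rounding. By (2) and (3), replacing any preference by its rounding changes every value and action value by at most $\eta$, under either kernel. Hence, for all preferences in $\Omega$, the policy loss is at most $2014\eta$ and the MOQ error is at most $1141\eta$. Multiplying by $3R$ restores the original units, and both errors are at most $\epsilon$. ∎

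## B Proof of Theorem 2 and Corollary 3

The notation in this appendix is independent of Appendix A. Throughout, $\kappa_0$ is a sufficiently large constant. We begin with a standard Reed–Muller construction.

**Lemma B.1.** There are a power of two $q\le\exp(C\sqrt{\log\kappa\log\log\kappa})$, an integer $v\ge2$ with $n:=q^v\le\kappa/8$, and a set $I\subseteq\mathbb F_q^v$ with $|I|\ge\kappa/(8q^2)$, such that the following holds. Every map $I\to\{0,1\}$ extends to a map $x:\mathbb F_q^v\to\{0,1\}$ that has even parity on every line.

*Proof.* Set

$$\ell=\log_2(\kappa/8),\quad t=\lceil\sqrt{\ell\log_2\ell}\,\rceil,\quad q=2^t,\quad v=\lfloor\ell/t\rfloor,\quad h=\lfloor q/v\rfloor.$$

Let $I=I_0^v$ for a set $I_0\subseteq\mathbb F_q$ of size $h$. We have $\kappa/(8q)\le n\le\kappa/8$ and $(2v)^v\le\ell^{\ell/t}\le q$. Therefore $|I|\ge n/(2v)^v\ge\kappa/(8q^2)$.

Interpolate the given values by a polynomial $g$ of degree at most $h-1$ in each variable. Its total degree is at most $q-v\le q-2$. Since $\sum_{a\in\mathbb F_q}a^i=0$ for $0\le i\le q-2$, the sum of $g$ over every line is zero. Take $x=\chi\circ g$, where $\chi:\mathbb F_q\to\mathbb F_2$ is $\mathbb F_2$-linear and $\chi(1)=1$. ∎

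Let $k=\lfloor|I|/2\rfloor-1\ge\kappa/(32q^2)$, and choose distinct points $u_i^+,u_i^-\in I$ for $0\le i\le k$. For each $\theta\in\{\pm1\}^k$, fix an extension $x^\theta$ with

$$x^\theta(u_0^+)=1,\qquad x^\theta(u_0^-)=0,\qquad x^\theta(u_i^\pm)=\frac{1\pm\theta_i}2\quad(1\le i\le k).$$

**Objectives.** There is one objective for each $(z,b)\in\mathbb F_q^v\times\{0,1\}$. This uses $2n\le m$ objectives, and any others are zero. The preference $w^\theta\in\Delta_m$ puts weight $1/n$ on each objective $(z,x^\theta(z))$.

**Corridors.** Each chosen point $u$ has a corridor. The lines through $u$ partition the other points into $M=(n-1)/(q-1)$ blocks of size $q-1$. List these points block by block as $z_1,\dots,z_{n-1}$. The states of the corridor are $(u,i,c)$, where $c$ is the parity of the guesses committed so far in the current block. The dynamics are as follows.

- At position $i$, the action is a guess $b\in\{0,1\}$, and objective $(z_i,b)$ is paid one unit.
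- At the last position of a block, every action acts as the guess $b=1\oplus c$.
- With probability $1-1/R$, the state does not change. Otherwise the guess is *committed*, the parity is updated, and the agent advances one position.
- The parity resets at the start of each block. After the last position, the agent enters a sink with zero reward.

Under $w^\theta$, a step pays $1/n$ if $b=x^\theta(z_i)$, and zero otherwise. The committed guesses in each block have odd parity, while the true bits of that block have parity $x^\theta(u)$. So if $x^\theta(u)=1$, all guesses can be right. If $x^\theta(u)=0$, every block contains a wrong committed guess.

**Probe states.** The state $s_0$ is the root of a deterministic binary tree of depth $D$, where $S/8<2^D\le S/4$. Its leaves are the probe states. No rewards are paid in the tree. Set

$$p=8/H,\qquad\zeta=200q\epsilon/R.$$

For large enough $c_3$, we have $\zeta\le1$.

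At a probe state $y$, a pair $e=(y,a)$ stays at $y$ with probability $1-p$. Otherwise it moves to the start of the corridor of a point $u\sim\mu_e$. One action at each probe state is a known *reference* action, with

$$\mu_e(u_0^\pm)=\frac12\pm\frac{3\zeta}8.$$

Each of the other $J=2^D(A-1)\ge SA/16$ pairs has an unknown parameter $\theta^e\in\{\pm1\}^k$, and

$$\mu_e(u_i^\pm)=\frac{1\pm\zeta\theta_i^e}{2k}\qquad(1\le i\le k).$$

The construction uses at most $S/2+2n^2\le S$ states. Unused states are absorbing with zero reward, and unused actions copy existing ones.

A trajectory enters at most one corridor, and each objective is paid at no more than one position of it. The expected stay at a position is $R$ steps, so (1) holds. When $R=1$, each objective is paid at most once on every trajectory.

Let $\beta_e(\theta)=\Pr_{u\sim\mu_e}\{x^\theta(u)=1\}$. Then

$$\beta_e(\theta)=\begin{cases}\dfrac12+\dfrac{3\zeta}8&\text{for a reference pair},\\[2mm]\dfrac12+\dfrac{\zeta}{2k}\langle\theta,\theta^e\rangle&\text{otherwise.}\end{cases} \tag{8}$$

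To treat both results together, let the reward at time $t$ have weight $\omega_t$. We take $\omega_t=\gamma^t$ for Theorem 2 and $\omega_t=\mathbf 1\{t<H\}$ for Corollary 3. In both cases the weights are nonincreasing, and $\omega_t\ge1/4$ for $t<H$.

**Lemma B.2.** There are numbers $V_0$ and $\Lambda\ge R/(8q)$, and for each policy $\pi$ there are weights $\nu_e^\pi\ge0$ with $\sum_e\nu_e^\pi=\Lambda$, such that for every $\theta$,

$$V_{w^\theta}^*(s_0)=V_0+\Lambda\max_e\beta_e(\theta),\qquad V_{w^\theta}^\pi(s_0)\le V_0+\sum_e\nu_e^\pi\beta_e(\theta).$$

None of $V_0$, $\Lambda$ and $\nu_e^\pi$ depends on the unknown parameters.

*Proof.* Let $t_1<\dots<t_{n-1}$ be the times at which guesses are committed. The tree takes $D$ steps, the stay at the probe state is geometric with parameter $p$, and each stay in the corridor is geometric with parameter $1/R$. Hence the law of these times depends on neither the policy nor the parameters.

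Each corridor step commits with probability $1/R$, whatever the action. So expected returns are unchanged if we pay $R$ times the reward on committing steps and nothing on the other steps. Define

$$V_1=\frac Rn\,\mathbb E\sum_{i=1}^{n-1}\omega_{t_i},\qquad Y=\frac Rn\sum_{l=1}^M\omega_{t_{l(q-1)}}.$$

If $x^\theta(u)=0$, every block contains a wrong committed guess, and the cheapest place for it is the last position of the block. Therefore

$$V_{w^\theta}^\pi(s_0)\le V_1-\mathbb E\big[Y\,\mathbf 1\{x^\theta(u)=0\}\big].$$

Equality holds if $\pi$ guesses $x^\theta(z_i)$ whenever it has a choice.

Put $\Lambda=\mathbb EY$ and $\nu_e^\pi=\mathbb E[Y\,\mathbf 1\{\text{the probe state is left through }e\}]$. The process before the exit does not involve the parameters, so neither does $\nu_e^\pi$. Given the exit pair $e$, the point $u$ has law $\mu_e$ and is independent of $Y$. Hence the expectation in the last display equals $\sum_e\nu_e^\pi(1-\beta_e(\theta))$.

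This proves the inequality with $V_0=V_1-\Lambda$. The optimal value is attained by going to a best pair, repeating it until the exit, and then guessing truthfully.

It remains to bound $\Lambda$. The hypotheses give $D\le H/8$ and $nR\le H/8$, so

$$\mathbb E\,t_{n-1}\le D+1/p+nR\le3H/8.$$

Thus $t_{n-1}<H$ with probability at least $1/2$. On this event, $Y\ge RM/(4n)\ge R/(4q)$. ∎

We next choose the parameters. By Hoeffding's inequality, at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$ has inner product greater than $k/2$ with a given vector. Greedy selection therefore gives a set $\Theta$ of at least $e^{k/8}$ vectors with pairwise inner products at most $k/2$.

For large $\kappa_0$, we have $k\ge32\sqrt\kappa\ge32\log(SA)$. So $\Theta$ contains disjoint subsets $\Theta_e$ of size $\lceil e^{k/16}\rceil$, one for each of the $J$ unknown pairs. Draw the parameters $\theta^e$ independently, each uniformly from $\Theta_e$.

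**Lemma B.3.** An output that is $\epsilon$-accurate on $\Delta_m$, for values or for policies, determines every $\theta^e$.

*Proof.* Fix an unknown pair $e$ and a candidate $\theta\in\Theta_e$. By (8), there are two cases.

- If $\theta^e=\theta$, then $\beta_e(\theta)=1/2+\zeta/2$, and every other pair has $\beta\le1/2+3\zeta/8$.
- If $\theta^e\ne\theta$, then the maximum of $\beta$ is $1/2+3\zeta/8$, and $\beta_e(\theta)\le1/2+\zeta/4$.

By Lemma B.2, the optimal values in these two cases are known numbers that differ by $\Lambda\zeta/8>3\epsilon$. So $\hat V(w^\theta)$ tells the cases apart.

Now let $\pi$ be $\epsilon$-optimal for $w^\theta$. In the first case its loss is at least $(\Lambda-\nu_e^\pi)\zeta/8$, so $\nu_e^\pi>2\Lambda/3$. In the second case its loss is at least $\nu_e^\pi\zeta/8$, so $\nu_e^\pi<\Lambda/3$. Since $\nu_e^\pi$ is determined by $\pi$ alone, the policy also tells the cases apart. ∎

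Now we prove Theorem 2 and Corollary 3.

*Proof of Theorem 2.* Suppose that an $\epsilon$-correct algorithm makes at most $n_0$ calls. Compare each instance with the one in which every unknown $\mu_e$ is uniform on its $2k$ points.

A call at an unknown pair contributes Kullback–Leibler divergence

$$p\,\mathrm{KL}(\mu_e\,\|\,\text{uniform})\le p\,\chi^2(\mu_e\,\|\,\text{uniform})=p\zeta^2.$$

All other calls contribute zero. By the chain rule, the mutual information between the parameters and the transcript is at most $n_0p\zeta^2$. This remains true for adaptive calls and with the algorithm's random seed included in the transcript.

By Lemma B.3, the parameters can be recovered from the transcript with probability at least $1/2$. They are uniform on a set of size at least $e^{Jk/16}$. Fano's inequality gives

$$n_0p\zeta^2\ge\frac{Jk}{32}-\log2\ge\frac{Jk}{64}.$$

Substituting the bounds on $J$ and $k$ and the values of $p$ and $\zeta$ yields

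$$n_0\ge c\,\frac\kappa{q^4}\cdot\frac{SAHR^2}{\epsilon^2}.$$

By the bound on $q$ in Lemma B.1, we may choose $c_3$ so that $\phi(\kappa)\ge\max\{200q,\ q^4/c\}$. This completes the proof. ∎

*Proof of Corollary 3.* Use $R=1$ and $\omega_t=\mathbf 1\{t<H\}$. The argument above gives the same lower bound on the number of calls. One episode can be simulated with $H$ calls, so dividing by $H$ gives the claim. ∎
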